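# One Filter for All Radii: Wasserstein Distributionally Robust Estimation under Martingale Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider state estimation in a linear system whose noise is chosen by an adversary, subject to a Wasserstein budget and a martingale constraint. Known solutions compute a linear estimator from the nominal distribution and the radius of the uncertainty region. We show that, for time-invariant observable systems with invertible dynamics, neither input is needed. One recursive nonlinear filter, given only crude a priori bounds, attains the optimal worst-case cumulative error up to an additive $O(\log T)$ over $T$ steps. This holds simultaneously for all nominal laws with four moments and all nondegenerate radii within those bounds. The adversary may be history dependent, may have only two moments, and may spend its whole budget in one step. The order $\log T$ is optimal even for a known Gaussian nominal law, while every linear estimator loses order $T$. Without the martingale constraint, a loss of order $T$ can be unavoidable for all estimators.

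## 1 INTRODUCTION

We study Wasserstein distributionally robust optimization (DRO) for state estimation when the statistician knows neither the center nor the radius of the uncertainty region. The radius measures how wrong the nominal model is, so it is rarely available in advance.

Our starting point is the model of Lotidis et al. (2023), in which an adversary perturbs the noise by a martingale difference sequence of expected energy at most $\delta$. Their main result, Theorem 1, uses strong duality to find the worst-case distribution for a given linear estimator, nominal law and radius. Minimizing the resulting value gives an estimator tuned to that law and radius. Their experiments suggest that the martingale constraint makes the choice of $\delta$ less critical. We prove that a single estimator attains the optimized value for all these choices at once, up to a logarithmic term.

Wasserstein robust mean-squared estimation goes back to Shafieezadeh-Abadeh et al. (2018) and Nguyen et al. (2023). Kargin et al. (2024) allow arbitrary temporal dependence. Acciaio et al. (2026) perturb both noises within an adapted Wasserstein ball with fixed conditional means, and obtain an affine saddle point, uniqueness and an efficient semidefinite program. Taşkesen et al. (2025) and Nylöf et al. (2026) prove optimality of affine policies in related control problems. Each of these works computes an affine rule from a given center and radius.

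A second line of work learns filters from data. Mehra (1970) identifies the Kalman gain from residual autocovariances, and Talebi et al. (2023) learn it by stochastic gradient descent. Regret bounds are known for denoising (Moon and Weissman, 2009; Garber and Hazan, 2011) and for output prediction under Gaussian or bounded disturbances (Tsiamis and Pappas, 2020; Ghai et al., 2020; Pai and Zheng, 2026). Ye et al. (2026) also treat state estimation. Such noise assumptions exclude a Wasserstein adversary, which can behave nominally for a long time and then release energy of order $T$ at once.

Our contributions are the following.

1. We construct one filter that satisfies the dual bounds of a whole family of linear filters and multipliers simultaneously (Theorem 1).
2. We deduce that it is within $O(\log T)$ of the optimal robust value for unknown nominal law and radius (Theorem 2). A version that uses no a priori bounds is within a factor $1+o(1)$ (Corollary 1).
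3. We show that an unknown radius alone costs every estimator $\Omega(\log T)$, and every affine estimator $\Omega(T)$ (Theorem 3).
4. We show that the martingale constraint, the nondegeneracy condition and the observability assumption are each needed (Propositions 1 and 2).

Lotidis et al. (2023) also allow time-varying systems and nominal laws. Our results concern the time-invariant case.

**Paper Organization.** Section 2 sets up the model and treats a known radius. Section 3 presents the filter and its guarantees, and Section 4 gives the lower bounds. Longer proofs are in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $x_+=\max(x,0)$. A matrix is stable if its spectral radius is below one.

## 2 PRELIMINARIES

### 2.1 Linear Dynamics and the Uncertainty Region

Consider the system
$$\tilde X_n=D\tilde X_{n-1}+\tilde\eta_n,\qquad \tilde Y_n=B\tilde X_n+\tilde\varepsilon_n,\qquad \tilde X_0=0,$$
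with $\tilde X_n\in\mathbb R^m$ and $\tilde Y_n\in\mathbb R^d$. Put $p=m+d$. The noise is
$$\tilde Z_n=(\tilde\eta_n,\tilde\varepsilon_n)=Z_n+G\Delta_n\in\mathbb R^p.$$
The $Z_n$ are i.i.d. with a nominal law $\mathbb P_0$ of mean zero and covariance $\Sigma_0\succ0$. The fixed matrix $G\ne0$ specifies what the adversary may perturb. The choice $G=\binom{0}{I}$ is that of Lotidis et al. (2023), and $G=I$ perturbs both noises.

The uncertainty region $\mathcal D_\delta$ consists of the joint laws $\pi$ of $(Z_n,\Delta_n)_{n\le T}$ with the prescribed law of $Z$ and
$$\sum_{n=1}^T\mathbb E_\pi\|\Delta_n\|^2\le\delta,\qquad \mathbb E_\pi\big[(Z_n,\Delta_n)\mid (Z_i,\Delta_i)_{i<n}\big]=0.$$
An estimator $\psi$ is a sequence of measurable functions $\psi_n(\tilde Y_1,\dots,\tilde Y_n)$. Define
$$f(\psi,\pi)=\sum_{n=1}^T\mathbb E_\pi\|\tilde X_n-\psi_n\|^2,\qquad V_\delta(\psi)=\sup_{\pi\in\mathcal D_\delta}f(\psi,\pi),\qquad \mathrm{OPT}_\delta=\inf_{\phi\text{ linear}}V_\delta(\phi).$$
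We call $V_\delta(\psi)-\mathrm{OPT}_\delta$ the *excess* of $\psi$ at $\delta$.

**Assumption 1.** The pair $(BD,D)$ is observable. Equivalently, $(B,D)$ is observable and $D$ is invertible.

This assumption is in force except in Proposition 2. All constants may depend on $(D,B,G)$.

### 2.2 Constant-gain Filters

For $K\in\mathbb R^{m\times d}$, the filter $x_n=Dx_{n-1}+K(\tilde Y_n-BDx_{n-1})$ with $x_0=0$ has error $e_n=A_Ke_{n-1}+N_K\tilde Z_n$, where
$$A_K=D-KBD,\qquad N_K=[\,I\ \ 0\,]-KF,\qquad F=[\,B\ \ I\,].$$
Let $\mathcal K$ be the nonempty open set of gains with $A_K$ stable. On $\mathcal K$ define
$$O_K=\sum_{j\ge0}(A_K^j)^\top A_K^j,\qquad M_K=N_K^\top O_KN_K,\qquad \sigma(K)=\|G^\top M_KG\|.$$
The matrices $O_K$ and $M_K$ are smooth in $K$. If we set $\tilde Z_n=0$ for $n>T$, orthogonality of martingale differences gives
$$\sum_{n\ge1}\mathbb E\|e_n\|^2=\sum_{n\le T}\mathbb E\,\tilde Z_n^\top M_K\tilde Z_n.\tag{1}$$

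We use the following standard facts (Anderson and Moore, 1979). For $S\succ0$, let
$$\mathcal R_S(P)=\min_{K\in\mathbb R^{m\times d}}\big(A_KPA_K^\top+N_KSN_K^\top\big)$$
be the Riccati map, the minimum being in the semidefinite order.

- Under i.i.d. noise of covariance $S$, the best linear estimator has error covariance $\mathcal R_S^n(0)$ at time $n$. For Gaussian noise it is the conditional mean.
- The map $\mathcal R_S$ has a unique fixed point $P\succeq0$. The corresponding Kalman gain $\mathsf K(S)$ is the unique minimizer of $\langle M_K,S\rangle$ over $\mathcal K$, and the minimum is $j(S)=\operatorname{tr}P$.

Since $A_{\mathsf K(S)}$ is stable, the implicit function theorem shows that $\mathsf K$ is smooth. Moreover, $\mathsf K(cS)=\mathsf K(S)$ for $c>0$, and $\nabla j(S)=M_{\mathsf K(S)}$.

### 2.3 Robust Estimation with a Known Radius

Write $\delta=\rho T$. Let $\mathcal S_\rho$ be the set of covariances of $Z_1+G\Delta$, over centered $\Delta$ with $\mathbb E\|\Delta\|^2\le\rho$. It is convex and compact, being a linear image of the set of admissible joint covariances. Each of its elements is realized in $\mathcal D_{\rho T}$ by taking $\Delta_n$ to be a linear function of $Z_n$ plus independent Gaussian noise. Put
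$$h(K)=\max_{S\in\mathcal S_\rho}\langle M_K,S\rangle,\qquad J=\inf_{K\in\mathcal K}h(K).$$
For $\lambda>\sigma(K)$, let
$$L_{K,\lambda}=(\lambda I-G^\top M_KG)^{-1}G^\top M_K,\qquad M_{K,\lambda}=M_K+M_KGL_{K,\lambda}.$$
The next lemma is the constant-gain form of Theorem 1 of Lotidis et al. (2023), with the remainder retained.

**Lemma 1.** *With $L=L_{K,\lambda}$, for all $z$ and $\Delta$,*
$$(z+G\Delta)^\top M_K(z+G\Delta)-\lambda\|\Delta\|^2=z^\top M_{K,\lambda}z-(\Delta-Lz)^\top(\lambda I-G^\top M_KG)(\Delta-Lz).\tag{2}$$
*Moreover,*
$$(I+GL)^{-1}=I-\frac{GG^\top M_K}{\lambda},\qquad \|LG\|=\frac{\sigma(K)}{\lambda-\sigma(K)}.\tag{3}$$
*If $\rho>0$ and $\sigma(K)>0$, some $\lambda>\sigma(K)$ satisfies $\operatorname{tr}(L\Sigma_0L^\top)=\rho$. For this $\lambda$, $h(K)=\lambda\rho+\langle M_{K,\lambda},\Sigma_0\rangle$, and the unique maximizer is $(I+GL)\Sigma_0(I+GL)^\top$.*

*Proof.* Completing the square gives (2), and (3) is a direct computation. The trace tends to infinity as $\lambda\downarrow\sigma(K)$ by (3), and to zero as $\lambda\to\infty$. Taking expectations in (2) bounds $h(K)$ by the stated value, with equality exactly when $\Delta=LZ_1$. ■

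**Definition 1.** For $\kappa\ge1$, the pair $(\mathbb P_0,\rho)$ is *$\kappa$-bounded* if $\kappa^{-1}I\preceq\Sigma_0\preceq\kappa I$ and $\rho\le\kappa$. It is *$\kappa$-regular* if, in addition, either $\rho=0$ or $\sigma(K^*)\ge1/\kappa$ for some minimizer $K^*$ of $h$.

**Lemma 2.** *Let $(\mathbb P_0,\rho)$ be $\kappa$-bounded.*

*(a) Minimizers of $h$ exist and lie in a compact subset of $\mathcal K$ depending only on $\kappa$.*

*(b) For $t\in(0,1)$, we have $(1-t)TJ-C(\kappa,t)\le\mathrm{OPT}_{\rho T}\le TJ$.*

*(c) If the pair is $\kappa$-regular, then $K^*$ and its maximizer $\Sigma^*\in\mathcal S_\rho$ are unique, $K^*=\mathsf K(\Sigma^*)$, $\Sigma^*\succeq I/C(\kappa)$, and $\mathrm{OPT}_{\rho T}\ge TJ-C(\kappa)$.*

*For Gaussian $\mathbb P_0$, the lower bounds also hold for the infimum over all estimators.*

The proof is in Appendix A.1.

*Remark 1.* We have $\sigma(K)=0$ exactly when $N_KG=0$. For $G=\binom0I$ this means $K=0$, so regularity is a quantitative form of the hypothesis $\phi\ne0$ in Theorem 1 of Lotidis et al. (2023). If $N_KG\ne0$ throughout $\mathcal K$, then by Lemma 2(a) every $\kappa$-bounded pair is $\kappa'$-regular, with $\kappa'$ depending only on $\kappa$. This always holds for $G=I$. It holds for $G=\binom0I$ whenever $D$ is not stable, as for the random walk in their experiments. ♦

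## 3 DRO WITH AN UNKNOWN CENTER AND RADIUS

### 3.1 The Adaptive Robust Estimator

The estimator mixes two filters. The first is a fallback with a fixed gain $\bar K\in\mathcal K$, which will be chosen to make $\sigma(\bar K)$ nearly minimal. The second is a Kalman filter whose gain is learned from the residuals $r_n$ of the fallback, following the autocovariance idea of Mehra (1970).

Let $\mathcal A(S)$ be the stationary mean of $(r_nr_{n-i}^\top)_{i=0}^m$ under white noise of covariance $S$. It extends to a linear map on symmetric $p\times p$ matrices. Let $\mathcal A^+$ be its pseudoinverse, so that $\Pi=\mathcal A^+\mathcal A$ is the orthogonal projection onto $(\ker\mathcal A)^\perp$.

The parameters are $\alpha\in(0,\frac1{2p}]$, $\beta\in(0,1)$ and $\mu\in[\frac12,1)$. Define
$$\tau_n=n+\frac1\beta,\qquad \mathcal C(\tau)=\{S:S\succeq\alpha(\tau+\operatorname{tr}S)I\},\qquad \chi(x)=\min\Big\{1,\ \beta\Big(\log\frac\beta x\Big)_+\Big\},$$
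with $\chi(0)=1$. Thus $\chi=1$ on $[0,a]$, where $a=\beta e^{-1/\beta}$, and $\chi=0$ on $[\beta,\infty)$.

**Algorithm 1.** Start from $\bar x_0=x_0=0$, $s_0=0$, $U_0=0$, $R_{-1}=0$ and $r_n=0$ for $n\le0$. Perform step 4 for $n=0$. Then, for $n=1,2,\dots$:

1. Set $r_n=\tilde Y_n-BD\bar x_{n-1}$ and
$$\bar x_n=D\bar x_{n-1}+\bar Kr_n,\qquad x_n=Dx_{n-1}+K_n(\tilde Y_n-BDx_{n-1}).$$
2. Set $s_n=\mu s_{n-1}+\|r_n\|^2$ and $w_n=\chi(s_n/\tau_n)$. Output $\psi_n=w_nx_n+(1-w_n)\bar x_n$.
3. Set $\Xi_n=\mathcal A^+\big((r_nr_{n-i}^\top)_{i=0}^m\big)$ and $U_n=U_{n-1}+w_n\Xi_n$.
4. Let $R_n$ be the least integer $R\ge R_{n-1}$ with $U_n+RI\in\mathcal C(\tau_n)+\ker\mathcal A$. Set
$$S_n=U_n+R_nI,\qquad K_{n+1}=\arg\min_{K\in\mathcal K}\langle M_K,S_n\rangle.$$

The algorithm uses none of $T$, $\delta$ and $\mathbb P_0$. By Lemma 3 below, step 4 amounts to one semidefinite program and one Riccati equation, both of size independent of $T$.

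### 3.2 Role of the Martingale Constraints

The residuals do not identify the noise covariance. They do identify the difference between the risks of any two gains, because the noise is uncorrelated with the past.

**Lemma 3.** *For every $K\in\mathcal K$, the matrix $M_K-M_{\bar K}$ is orthogonal to $\ker\mathcal A$. Hence, if $S\in S'+\ker\mathcal A$ with $S'\succ0$, the unique minimizer of $\langle M_K,S\rangle$ is $\mathsf K(S')$.*

*Proof.* Consider the stationary regime under white noise of covariance $S\succ0$. Let $\bar e_n$ be the fallback error and $\bar e_n-u_n$ the error of gain $K$. Then
$$u_n=A_Ku_{n-1}+(K-\bar K)r_n,\qquad r_n=BD\bar e_{n-1}+F\tilde Z_n.\tag{4}$$
With $H=\mathbb E\,\bar e_nr_n^\top$, we have for $i\ge0$
$$\mathbb E\,\bar e_{n+i}r_n^\top=A_{\bar K}^iH,\qquad \mathbb E\,r_{n+i+1}r_n^\top=BDA_{\bar K}^iH.$$
Output injection preserves observability, so $(BD,A_{\bar K})$ is observable. Therefore $H$, and with it all these covariances, are linear functions of $\mathcal A(S)$. By (4), so is
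$$\langle M_K-M_{\bar K},S\rangle=\mathbb E\big[\|u_n\|^2-2\bar e_n^\top u_n\big].$$
This linear identity extends to all symmetric $S$. ■

The weights $w_n$ depend on the current noise, so they disturb the martingale property. The logarithmic cutoff, a standard device in analysis, keeps this disturbance small.

**Lemma 4.** *For $0\le x\le y$, we have $\sqrt{xy}\,|\chi(x)-\chi(y)|\le\beta y\,\mathbf 1\{y>a\}$.*

*Proof.* The left side vanishes if $x=0$ or $y\le a$. Otherwise, $|\chi(x)-\chi(y)|\le\beta\log(y/x)\le\beta\sqrt{y/x}$. ■

### 3.3 Bounding the Worst-case Risk

Define
$$\Lambda_T=\log(T+1)+\sum_{n=1}^T\mathbb E\Big[\|Z_1\|^2\min\Big(1,\frac{\|Z_1\|^2}n\Big)\Big].$$
This is $O(\log T)$ if $\mathbb P_0$ has four moments, and $O(T^{2-k/2})$ if it has $k\in(2,4)$ moments. By dominated convergence it is always $o(T)$.

**Theorem 1.** *Fix $\bar K\in\mathcal K$ and $\kappa\ge1$. There are $\alpha,\beta,\mu$ and $C$, depending only on $(D,B,G,\bar K,\kappa)$, such that Algorithm 1 satisfies*
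$$V_\delta(\psi)\le\lambda\delta+T\langle M_{K,\lambda},\Sigma_0\rangle+C\Lambda_T.\tag{5}$$
*This holds for all $T\ge1$ and $\delta\ge0$, all $\mathbb P_0$ with $\kappa^{-1}I\preceq\Sigma_0\preceq\kappa I$, all $K\in\mathcal K$ with $\|M_K\|\le\kappa$, and all $\lambda\ge\max\{\sigma(K),\sigma(\bar K)\}+1/\kappa$.*

*Sketch of Proof.* Let $W_n=\Delta_n-L_{K,\lambda}Z_n$ be the adversary's deviation from its best response to $K$. By (2), deviating costs it at least $\|W_n\|^2/\kappa$. When the noise is very large, the fallback takes over and imposes a comparable cost. We bound all losses from learning and switching by $C\Lambda_T$ plus an arbitrarily small multiple of $\sum_n\mathbb E\|W_n\|^2$, which this cost absorbs. The full proof is in Appendix A.2. ■

*Remark 2.* The proof uses the martingale property only for $\tilde Z$ in its own filtration. For $G=I$, (5) thus holds for every martingale difference law within squared Wasserstein distance $\delta$ of $\mathbb P_0^{\otimes T}$, whatever the coupling. ♦

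### 3.4 Matching the Optimal Estimator

**Theorem 2.** *For every $\kappa\ge1$ there are a constant $C$ and one instance $\psi$ of Algorithm 1 such that*
$$V_{\rho T}(\psi)\le\mathrm{OPT}_{\rho T}+C\Lambda_T$$
*for all $T$ and all $\kappa$-regular pairs $(\mathbb P_0,\rho)$. In particular, the excess is $O(\log T)$ when $\mathbb P_0$ has four moments. For Gaussian $\mathbb P_0$, the value $\mathrm{OPT}_{\rho T}$ may be replaced by the minimax risk over all estimators.*

*Proof.* Put $t=1/(\kappa^2\|G\|)$ and choose $\bar K$ with $\sigma(\bar K)\le\inf_{\mathcal K}\sigma+t/2$. Apply Theorem 1 with a constant that exceeds $\kappa$, $2/t$ and the bound on $\|M_{K^*}\|$ from Lemma 2(a).

For $\rho>0$, take $K=K^*$ and the multiplier $\lambda$ of Lemma 1. Then $\|L_{K,\lambda}\|^2\le\kappa\rho\le\kappa^2$, so (3) gives $\lambda-\sigma(K^*)\ge t$. Thus $\lambda$ is admissible, and (5) reads $V_{\rho T}(\psi)\le TJ+C\Lambda_T$. For $\rho=0$, the same bound follows by letting $\lambda\to\infty$. Lemma 2(c) completes the proof. ■

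**Corollary 1.** *There are estimators $\psi^T$, depending only on $(D,B,G,T)$, with the following property. For every $\mathbb P_0$ with a finite moment of some order above two, and every $\kappa$,*
$$V_\delta(\psi^T)\le(1+o(1))\,\mathrm{OPT}_\delta\qquad\text{uniformly in }0\le\delta\le\kappa T.$$
*No regularity is required.*

*Proof.* For each integer $i\ge2$, repeat the construction above with $\kappa=i$ and $t=1/i$, and call the result $\psi^{(i)}$. For an $i$-bounded pair with $\rho>0$, take $K=K^*$ and choose $\lambda$ as follows.

- If $\sigma(K^*)>0$, add $t$ to the multiplier of Lemma 1. This can only decrease $M_{K^*,\lambda}$.
- If $\sigma(K^*)=0$, take $\lambda=t$. Then $M_{K^*,\lambda}=M_{K^*}$.

For $\rho=0$, let $\lambda\to\infty$. In all cases, (5) and Lemma 2(b) bound the excess by $(J+\rho)T/i+C_i\Lambda_T$.

Let $\psi^T=\psi^{(i(T))}$, where $i(T)\to\infty$ so slowly that $C_{i(T)}\le\log T$ for large $T$. The excess is then $o(T)$. Finally, $\mathrm{OPT}_\delta\ge\mathrm{OPT}_0\ge T\operatorname{tr}\mathcal R_{\Sigma_0}(0)$, and this trace is positive. ■

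## 4 PERFORMANCE LIMITS

The proofs for this section are in Appendices A.3–A.5.

### 4.1 The Price of an Unknown Radius

**Theorem 3.** *Let $\mathbb P_0$ be Gaussian. Let $\mathcal I\subset(0,\infty)$ be a compact interval on which $(\mathbb P_0,\rho)$ is $\kappa$-regular and $K^*(\rho)$ is not constant. There are $c,C>0$ such that every estimator $\psi$, even one depending on $(\mathbb P_0,\mathcal I,T)$, satisfies*
$$\sup_{\rho\in\mathcal I}\big(V_{\rho T}(\psi)-\mathrm{OPT}_{\rho T}\big)\ge c\log T-C.$$
*If $\psi$ is affine, the supremum is at least $cT-C$.*

By Theorems 2 and 3, the price of not knowing the radius is $\Theta(\log T)$. If $K^*$ is constant on $\mathcal I$, that gain has bounded excess by (1) and Lemma 2(c).

*Remark 3.* For the random walk $D=B=1$ with $G=\binom01$, we have $\mathcal K=(0,2)$ and
$$\sqrt{h(K)}=\sqrt{\frac{N_K\Sigma_0N_K^\top}{K(2-K)}}+\sqrt\rho\,\sqrt{\frac K{2-K}}.$$
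The last factor has a nowhere vanishing derivative, so no gain is optimal for two radii. Theorem 3 therefore applies to every compact interval in $(0,\infty)$ of positive length. ♦

### 4.2 Necessity of the Assumptions

**Proposition 1.** *Let $D=\frac12$, $B=1$, $G=\binom01$ and $\mathbb P_0=\mathcal N(0,I_2)$. For any estimator, consider the sum of its excesses at $\delta=0$ and $\delta=6T$.*

*(a) If the martingale constraint is removed from $\mathcal D_\delta$, the sum is at least $T/2$.*

*(b) With the martingale constraint, the sum is at least $\sqrt T/10-2$.*

Corollary 1 applies to this system, so part (a) shows that it depends on the martingale constraint. Part (b) shows that "regular" cannot be replaced by "bounded" in Theorem 2.

**Proposition 2.** *Suppose that $\mathcal K\neq\emptyset$ but Assumption 1 fails. There are $c>0$ and two nondegenerate Gaussian nominal laws such that every estimator has excess at least $cT$ at $\delta=0$ under one of them.*

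## 5 CONCLUDING REMARKS

Under martingale constraints, the robust estimation problem can be solved without its center or radius, and the price at regular radii is $\Theta(\log T)$. The constants in our proof are large, and we have not optimized them. At degenerate radii the price is $o(T)$ and can be $\Omega(\sqrt T)$. Its exact order there remains open, as does the extension to time-varying systems.

## A DEFERRED PROOFS

### A.1 Proof of Lemma 2

Since $N_K\binom{I}{-B}=I$, we have $N_KN_K^\top\succeq c_BI$ for every $K$, where $c_B=(1+\|B\|^2)^{-1}$.

(a) We have $\operatorname{tr}M_K\ge c_B\operatorname{tr}O_K$ and $\operatorname{tr}M_K\ge\|K\|^2$. So $(K,O_K)$ is bounded on each sublevel set of $\operatorname{tr}M_K$. Any limit point $(K,O)$ satisfies $O=I+A_K^\top OA_K$ and $O\succeq I$, which forces $K\in\mathcal K$. The sublevel sets are therefore compact. The claim follows because $h$ is continuous, $h(K)\ge\operatorname{tr}M_K/\kappa$ and $J\le C(\kappa)$.

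(b) For $\pi\in\mathcal D_{\rho T}$, the time average of the covariances of $\tilde Z_n$ lies in $\mathcal S_\rho$. Hence (1) gives the upper bound.

For the lower bound, let $S\succ0$ have Riccati fixed point $P$, and put $\theta=c_B\lambda_{\min}(S)/j(S)$. Then $\theta P\preceq\mathcal R_S(0)\preceq P$. The map $\mathcal R_S$ is monotone and concave, so induction gives $\mathcal R_S^n(0)\succeq(1-(1-\theta)^n)P$. Consequently,
$$\sum_{n=1}^T\operatorname{tr}\mathcal R_S^n(0)\ge Tj(S)-j(S)/\theta.\tag{A.1}$$

Let $S^{(t)}$ maximize $j$ over the convex set $(1-t)\mathcal S_\rho+t\Sigma_0\subset\mathcal S_\rho$. First-order optimality gives $\langle M_{\mathsf K(S^{(t)})},S\rangle\le j(S^{(t)})$ throughout this set, so $j(S^{(t)})\ge(1-t)J$. Also $S^{(t)}\succeq(t/\kappa)I$. Now apply (A.1) to the i.i.d. adversary realizing $S^{(t)}$. If $\mathbb P_0$ is Gaussian, so is this adversary's noise, and the bound applies to all estimators.

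(c) Let $\Sigma^*$ be a limit point of $S^{(t)}$ as $t\to0$. Then $\langle M_K,\Sigma^*\rangle\ge J$ for all $K\in\mathcal K$. Hence $(K^*,\Sigma^*)$ is a saddle point for every minimizer $K^*$ of $h$.

If $\rho=0$, then $\Sigma^*=\Sigma_0$. Otherwise, Lemma 1 identifies $\Sigma^*$ uniquely, and (3) with $\lambda>1/\kappa$ gives $\Sigma^*\succeq I/C(\kappa)$. Thus every minimizer equals $\mathsf K(\Sigma^*)$, and $j(\Sigma^*)=J$. Apply (A.1) to $\Sigma^*$. ■

### A.2 Proof of Theorem 1

We distinguish three kinds of constants, whose values may change between occurrences.

- $c_0,C_0,C_1$ depend only on $(D,B,G,\bar K,\kappa)$.
- $C$ may also depend on $\alpha$.
- $C_\beta$ may also depend on $\alpha$ and $\beta$.

We choose $\alpha$ small first, and then $\beta$ small in terms of $\alpha$.

Fix $\pi\in\mathcal D_\delta$, $K$ and $\lambda$, and write
$$L=L_{K,\lambda},\qquad W_n=\Delta_n-LZ_n,\qquad Z_n^*=(I+GL)Z_n,\qquad \mathcal W=\sum_{n\le T}\|W_n\|^2.$$
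Then $\tilde Z_n=Z_n^*+GW_n$, $\|L\|\le C_0$ and $\mathbb E\mathcal W<\infty$. By (3), the covariance $\Sigma$ of $Z_n^*$ satisfies $c_0I\preceq\Sigma\preceq C_0I$.

For $n>T$, continue the system and the algorithm with $\tilde Z_n=0$ and $\tau_n=\tau_T$. This leaves the first $T$ outputs unchanged.

We will use the following inequality. If $\xi$ is a finite-dimensional square-integrable martingale with $\xi_0=0$, and $1\le t_1\le t_2\le\cdots$ are deterministic, then
$$\mathbb E\sup_n\frac{\|\xi_n\|^2}{t_n}\le C_0\sum_n\frac{\mathbb E\|\xi_n-\xi_{n-1}\|^2}{t_n}.\tag{A.2}$$
To prove it, apply Doob's inequality on $\{n:t_n<2^{k+1}\}$, multiply by $2^{-k}$, and sum over $k\ge0$.

**Step 1: The gain varies slowly.** Put $\mathfrak d_\tau(S)=\big(\alpha(\tau+\operatorname{tr}S)-\lambda_{\min}(S)\big)_+$. Since $\alpha p\le\frac12$,
$$S+RI\in\mathcal C(\tau)\quad\text{whenever }R\ge2\mathfrak d_\tau(S).\tag{A.3}$$
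Choose $S'\in\mathcal C(\tau_{n-1})$ with $S_{n-1}-S'\in\ker\mathcal A$. Then $\mathfrak d_{\tau_n}(S'+w_n\Xi_n)\le\alpha+2w_n\|\Xi_n\|$, so $R_n-R_{n-1}\le2+4w_n\|\Xi_n\|$. Since $\mu\ge\frac12$, we have $\|\Xi_n\|\le C_0s_n$. Also, $w_n=0$ when $s_n\ge\beta\tau_n$. Hence
$$\|S_n-S_{n-1}\|\le C_0\big(1+\min(s_n,\beta\tau_n)\big).$$

Every $S\in\mathcal C(\tau)$ has $\operatorname{tr}S\ge\alpha\tau$ and $\alpha I\preceq S/\operatorname{tr}S\preceq I$. By homogeneity of $\mathsf K$, all gains $K_n$ therefore lie in a compact subset of $\mathcal K$ depending only on $\alpha$. For the same reason, the derivative of $\mathsf K$ is at most $C/\tau$ on $\mathcal C(\tau)$.

By Lemma 3, $\mathsf K$ extends to the convex set $\mathcal C(\tau)+\ker\mathcal A$ with the same derivative bound. For $\tau=\tau_{n-1}$, this set contains both $S_{n-1}$ and $S_n$. Thus
$$\|K_{n+1}-K_n\|\le C\,\frac{1+\min(s_n,\beta\tau_n)}{\tau_n}\le2C\beta,\tag{A.4}$$
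where $C$ does not depend on $\mu$.

Write $|y|_n^2=y^\top O_{K_n}y$. Then $\|y\|^2\le|y|_n^2\le C\|y\|^2$ and $|A_{K_n}y|_n^2=|y|_n^2-\|y\|^2$. By (A.4),
$$|A_{K_n}y|_{n+1}^2\le(1+C\beta)(1-1/C)\,|y|_n^2.$$
So there is $\mu\in[\frac12,1)$, depending on $\alpha$ but not on $\beta$, such that for all small $\beta$,
$$\|A_{K_n}\cdots A_{K_{i+1}}\|\le C\mu^{n-i},\qquad\|A_{\bar K}^i\|\le C\mu^i.$$
We use this $\mu$ in the algorithm.

Let $\bar e_n=\tilde X_n-\bar x_n$ and $u_n=x_n-\bar x_n$. They satisfy (4) with $K_n$ in place of $K$. The Cauchy–Schwarz inequality then gives $\|u_n\|^2\le Cs_n$.

**Step 2: A common bound for the error terms.** Put $\mathcal E_0=0$ and
$$\mathcal E_n=\mu\mathcal E_{n-1}+\|r_n\|^2+\|\bar e_n\|^2+\|\tilde Z_n\|^2,\qquad v_n=\chi(\mathcal E_n/\tau_n).$$
Then
$$s_n\le\mathcal E_n,\qquad\mathcal E_{n-1}\le2\mathcal E_n,\qquad\mathcal E_n\le C\sum_{i\le n}\mu^{(n-i)/2}\|\tilde Z_i\|^2.\tag{A.5}$$
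In particular $\sum_n\mathbb E\,\mathcal E_n<\infty$, which justifies the infinite sums below. Define
$$H_n(x)=\frac{x^2}{x+a\tau_n},\qquad\omega_n=\beta H_n(\mathcal E_n)+\frac{\mathcal E_n}{\tau_n},\qquad\Omega=\mathbb E\sum_{n\ge1}\omega_n.$$

If $\mathcal E_n>a\tau_n/4$, then $\beta\mathcal E_n\le5\omega_n$. Since $\mathcal E_{n-1}/\tau_{n-1}\le4\mathcal E_n/\tau_n$, Lemma 4 gives
$$|w_n-v_n|\sqrt{s_n\mathcal E_n}+|v_n-v_{n-1}|\sqrt{\mathcal E_{n-1}\mathcal E_n}\le C_0\omega_n.\tag{A.6}$$
From $a\le\beta$ and (A.4),
$$\frac{\min(\mathcal E_n,\beta\tau_n)\,\mathcal E_n}{\tau_n}\le2\omega_n,\qquad\|K_{n+1}-K_n\|\,\mathcal E_n\le C\omega_n.\tag{A.7}$$

The function $H_n$ is convex and increasing, vanishes at zero, and is nonincreasing in $n$. It also satisfies $H_n(cx)\le c^2H_n(x)$ for $c\ge1$. Jensen's inequality and (A.5) give
$$\sum_n\omega_n\le C\sum_{i\le T}\Big(\beta H_i(\|\tilde Z_i\|^2)+\frac{\|\tilde Z_i\|^2}{\tau_i}\Big).$$
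For $i\le T$ we have $\|\tilde Z_i\|^2\le C_0\max(\|Z_i\|^2,\|W_i\|^2)$, $H_i(x)\le x\min(1,x/(ai))$ and $\tau_i\ge\max(i,1/\beta)$. Therefore
$$\Omega\le C\beta\,\mathbb E\mathcal W+C_\beta\Lambda_T.\tag{A.8}$$

We also need a bound on $\Theta=\sum_{n\le T}(1-v_n)\|Z_n\|^2$. If $v_n<1$, then $\mathcal E_n>a\tau_n$. In that case either $\|Z_n\|^2\le\beta\mathcal E_n\le2\omega_n$, or $\|Z_n\|^2>\beta an$. Hence
$$\mathbb E\Theta\le2\Omega+C_\beta\Lambda_T.\tag{A.9}$$

**Step 3: Averaging.** We use the Poisson equation method of stochastic approximation (Benveniste et al., 1990). The vector $\zeta_n=(u_n,\bar e_n,r_n,\dots,r_{n-m})$ satisfies $\zeta_0=0$, $\|\zeta_n\|^2\le C\mathcal E_n$ and
$$\zeta_n=\mathbf A_{K_n}\zeta_{n-1}+\mathbf B_{K_n}\tilde Z_n.$$
For $k\in\mathcal K$, the matrices $\mathbf A_k$ and $\mathbf B_k$ are smooth in $k$. Up to reordering, $\mathbf A_k$ is block triangular with diagonal blocks $A_k$, $A_{\bar K}$ and a nilpotent shift, so it is stable.

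**Claim 1.** *Let $Q(k,\cdot)$ be a scalar- or matrix-valued quadratic form, smooth in $k\in\mathcal K$, with $\|Q(K_n,\zeta_n)\|\le C\sqrt{s_n\mathcal E_n}$. Put $\bar Q(k,z)=\sum_{i\ge0}Q(k,\mathbf A_k^i\mathbf B_kz)$. Then*
$$\sum_{n\le t}\big(w_nQ(K_n,\zeta_n)-v_n\bar Q(K_n,\tilde Z_n)\big)=\xi_t+\vartheta_t,$$
*where $\xi$ is a martingale with $\xi_0=0$, and*
$$\|\xi_n-\xi_{n-1}\|^2\le C\tau_n\omega_n,\qquad\|\vartheta_t\|\le C\sum_{n\le t}\omega_n+C\min(\mathcal E_t,\beta\tau_t).$$
*In particular, the sum over all $n$ has expectation of norm at most $C\Omega$.*

*Proof of Claim 1.* By (A.6), replacing $w_n$ by $v_n$ costs at most $C\omega_n$.

Let $g(k,\zeta)=\sum_{i\ge1}Q(k,\mathbf A_k^i\zeta)$. Expanding the quadratic form $(Q+g)(K_n,\cdot)$ at $\mathbf A_{K_n}\zeta_{n-1}+\mathbf B_{K_n}\tilde Z_n$ gives
$$Q(K_n,\zeta_n)-\bar Q(K_n,\tilde Z_n)=g(K_n,\zeta_{n-1})-g(K_n,\zeta_n)+b_n.$$
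Here $b_n$ is bilinear in $(\zeta_{n-1},\tilde Z_n)$, with coefficients bounded by $C$ and determined by $K_n$. After multiplication by $v_n$, the right side equals
$$\begin{aligned}&\big[v_{n-1}g(K_n,\zeta_{n-1})-v_ng(K_{n+1},\zeta_n)\big]+v_{n-1}b_n\\&\quad+(v_n-v_{n-1})\big[g(K_n,\zeta_{n-1})+b_n\big]+v_n\big[g(K_{n+1},\zeta_n)-g(K_n,\zeta_n)\big].\end{aligned}$$

We bound the four terms in turn.

- The first telescopes, leaving a term of norm at most $Cv_t\mathcal E_t\le C\min(\mathcal E_t,\beta\tau_t)$.
- The second is a martingale difference, since $v_{n-1}$, $K_n$ and $\zeta_{n-1}$ are functions of $\tilde Z_1,\dots,\tilde Z_{n-1}$. Its squared norm is at most $Cv_{n-1}\mathcal E_{n-1}\mathcal E_n\le C\tau_n\omega_n$, by (A.5) and (A.7).
- The third has norm at most $C|v_n-v_{n-1}|\sqrt{\mathcal E_{n-1}\mathcal E_n}\le C\omega_n$, by (A.6).
- The fourth has norm at most $C\omega_n$, by (A.7).

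The last assertion follows since $\mathbb E\,\mathcal E_t\to0$. ♦

The quantity $\bar Q(k,z)$ is the stationary mean of $Q$ under the fixed gain $k$ and white noise of covariance $zz^\top$. Using Lemma 3, we obtain two instances of the claim:
$$Q=\|u\|^2-2\bar e^\top u-\langle M_k-M_{\bar K},\Xi\rangle,\qquad\bar Q=0,\tag{A.10}$$
$$Q=\Xi,\qquad\bar Q=\Pi(zz^\top).\tag{A.11}$$
Both satisfy the size condition, because $\|u_n\|^2+\|\Xi_n\|\le Cs_n$.

**Step 4: The total inflation is small.** Let $R_\infty=\sup_nR_n$. We show that
$$\mathbb ER_\infty\le C_0\alpha\,\mathbb E\mathcal W+C\Omega+C_\beta\Lambda_T.\tag{A.12}$$

Put $\Gamma_t=\sum_{n\le t}v_n\tilde Z_n\tilde Z_n^\top\succeq0$. By (A.11), $U_t$ equals $\Gamma_t+\xi_t+\vartheta_t$ modulo $\ker\mathcal A$. By (A.3) and induction,
$$R_\infty\le1+2\sup_{t\ge0}\mathfrak d_{\tau_t}(\Gamma_t+\xi_t+\vartheta_t).$$
We have $2\|\xi_t\|\le\alpha\tau_t+\|\xi_t\|^2/(\alpha\tau_t)$. For small $\beta$, we also have $2\|\vartheta_t\|\le\alpha\tau_t+C\sum_n\omega_n$. Both $\tau_t$ and $\Gamma_t$ are constant for $t\ge T$, so (A.2) yields
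$$\mathbb ER_\infty\le1+C\Omega+2\,\mathbb E\max_{0\le t\le T}\big(\alpha(3\tau_t+\operatorname{tr}\Gamma_t)-\lambda_{\min}(\Gamma_t)\big)_+.\tag{A.13}$$

Define
$$\Upsilon=\max_{t\le T}\Big(\Big\|\sum_{n\le t}(Z_n^*Z_n^{*\top}-\Sigma)\Big\|-\frac{c_0t}2\Big)_+.$$
Split $Z_n^*Z_n^{*\top}$ according to whether $\|Z_n\|^2\le n$, and center both parts. The expected norms of the large parts sum to at most $C_0\Lambda_T$. The small parts are independent, so their partial sums form a martingale $\xi'$, and $(\|\xi'_t\|-c_0t/2)_+\le\|\xi'_t\|^2/(2c_0t)$. Hence (A.2) gives $\mathbb E\Upsilon\le C_0\Lambda_T$.

From $\tilde Z_n=Z_n^*+GW_n$ and $x^2/2-y^2\le(x+y)^2\le2x^2+2y^2$, we get for $t\le T$
$$3\tau_t+\operatorname{tr}\Gamma_t\le\frac3\beta+C_1(t+\Upsilon+\mathcal W),\qquad\lambda_{\min}(\Gamma_t)\ge\frac{c_0t}4-C_0(\Upsilon+\Theta+\mathcal W).$$
Take $\alpha$ so small that $\theta=4C_1\alpha/c_0\le1$. Since $\Gamma_t\succeq0$, we may replace $\lambda_{\min}(\Gamma_t)$ by $\theta\lambda_{\min}(\Gamma_t)$ in (A.13). The terms linear in $t$ then cancel, and the maximum is at most $3\alpha/\beta+C_0\alpha(\Upsilon+\Theta+\mathcal W)$. Together with (A.9), this proves (A.12).

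**Step 5: Comparison with the gain $K$.** By convexity,
$$\|\tilde X_n-\psi_n\|^2\le\|\bar e_n\|^2+w_n\big(\|u_n\|^2-2\bar e_n^\top u_n\big).$$
Summing over all $n\ge1$ and using (1) and (A.10) gives
$$f(\psi,\pi)\le\mathbb E\sum_{n\le T}\tilde Z_n^\top M_{\bar K}\tilde Z_n+\mathbb E\sum_nw_n\langle M_{K_n}-M_{\bar K},\Xi_n\rangle+C\Omega.\tag{A.14}$$

We now use the be-the-leader argument (Kalai and Vempala, 2005). Put $S_{-1}=0$. Since $K_{n+1}$ minimizes $\langle M_k,S_n\rangle$ over $k$, induction on $t$ gives
$$\sum_{n=0}^t\langle M_{K_{n+1}},S_n-S_{n-1}\rangle\le\langle M_{K_{t+1}},S_t\rangle\le\langle M_K,S_t\rangle.$$
The increments of $R_n$ contribute nonnegative terms on the left. By (A.7), $|\langle M_{K_n}-M_{K_{n+1}},\Xi_n\rangle|\le C\omega_n$. Thus
$$\sum_nw_n\langle M_{K_n}-M_K,\Xi_n\rangle\le R_\infty\operatorname{tr}M_K+C\sum_n\omega_n.$$
Insert this in (A.14), and apply (A.11) together with Lemma 3. Since $\operatorname{tr}M_K\le p\kappa$, we obtain
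$$f(\psi,\pi)\le\mathbb E\sum_{n\le T}\tilde Z_n^\top\big(v_nM_K+(1-v_n)M_{\bar K}\big)\tilde Z_n+C_0\,\mathbb ER_\infty+C\Omega.\tag{A.15}$$

**Step 6: Absorbing the errors.** By (2),
$$\tilde Z_n^\top M_K\tilde Z_n-\lambda\|\Delta_n\|^2\le Z_n^\top M_{K,\lambda}Z_n-\frac{\|W_n\|^2}\kappa.$$
Since $\lambda\ge\sigma(\bar K)+1/\kappa$ and $\Delta_n=W_n+LZ_n$, we also have
$$\tilde Z_n^\top M_{\bar K}\tilde Z_n-\lambda\|\Delta_n\|^2\le C_0\|Z_n\|^2+C_0\|Z_n\|\|\Delta_n\|-\frac{\|\Delta_n\|^2}\kappa\le C_0\|Z_n\|^2-\frac{\|W_n\|^2}{2\kappa}.$$
Both inequalities hold pathwise, so we may average them with the random weights $v_n$ and $1-v_n$. As $M_{K,\lambda}\succeq0$, (A.15) becomes
$$f(\psi,\pi)\le\lambda\delta+T\langle M_{K,\lambda},\Sigma_0\rangle-\frac{\mathbb E\mathcal W}{2\kappa}+C_0\,\mathbb E\Theta+C_0\,\mathbb ER_\infty+C\Omega.$$
By (A.8), (A.9) and (A.12), the last four terms total at most
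$$\Big(C_0\alpha+C\beta-\frac1{2\kappa}\Big)\mathbb E\mathcal W+C_\beta\Lambda_T.$$
Choose $\alpha$ with $C_0\alpha\le1/(4\kappa)$, and then $\beta$ with $C\beta\le1/(4\kappa)$. These choices do not depend on $T$, $\delta$, $\mathbb P_0$, $\pi$, $K$ or $\lambda$. This proves (5). ■

### A.3 Proof of Theorem 3

Let $\pi_\rho\in\mathcal D_{\rho T}$ be the adversary under which the $\tilde Z_n$ are i.i.d. $\mathcal N(0,\Sigma^*(\rho))$. Let $x_n^\rho$ be the filter with gain $K^*(\rho)$, and put $\ell_n(\rho)=\mathbb E_{\pi_\rho}\|\psi_n-x_n^\rho\|^2$.

Let $\hat x_n$ be the conditional mean under $\pi_\rho$, with error covariance $P_n$. Then
$$f(\psi,\pi_\rho)=\sum_{n\le T}\big(\operatorname{tr}P_n+\mathbb E\|\psi_n-\hat x_n\|^2\big),\qquad\mathbb E\|x_n^\rho-\hat x_n\|^2\le J-\operatorname{tr}P_n.$$
By (A.1) and $\mathrm{OPT}_{\rho T}\le TJ$,
$$V_{\rho T}(\psi)-\mathrm{OPT}_{\rho T}\ge\frac12\sum_{n\le T}\ell_n(\rho)-C.\tag{A.16}$$

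**Affine estimators.** Suppose $\phi_n$ is affine, with coefficient $\phi_{n,n}$ on $\tilde Y_n$. Then $\phi_n-x_n^\rho$ equals $(\phi_{n,n}-K^*(\rho))F\tilde Z_n$ plus a function of earlier noise. Therefore
$$\mathbb E_{\pi_\rho}\|\phi_n-x_n^\rho\|^2\ge c\|\phi_{n,n}-K^*(\rho)\|^2.\tag{A.17}$$
Adding this for two radii with different gains and using (A.16) gives the bound $cT-C$.

**General estimators.** The map $K^*(\rho)$ is continuous, by uniqueness, Lemma 2(a) and the joint continuity of $h$ in $(K,\rho)$. Since $M_K$ is rational in $K$, the Tarski–Seidenberg theorem shows that $K^*(\rho)$ and $\Sigma^*(\rho)$ are semialgebraic. A semialgebraic function of one variable is $C^1$ outside a finite set (Bochnak et al., 1998). Hence there is an interval $\mathcal I'\subset\mathcal I$ of positive length on which
$$\|K^*(\rho')-K^*(\rho)\|\ge c|\rho'-\rho|,\qquad\|\Sigma^*(\rho')-\Sigma^*(\rho)\|\le C|\rho'-\rho|.$$

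We apply Le Cam's two-point method (Tsybakov, 2009) at each time $n$. Take $\rho$ in the left half of $\mathcal I'$ and $\rho'=\rho+c_1/\sqrt n$. The two laws of $(\tilde Z_1,\dots,\tilde Z_n)$ have Kullback–Leibler divergence at most $Cc_1^2$. For a small fixed $c_1$, we have $\rho'\in\mathcal I'$, and Pinsker's inequality bounds their total variation distance by $\frac14$.

Under $\pi_\rho$, the vector $x_n^{\rho'}-x_n^\rho$ is centered Gaussian, with second moment at least $c/n$ by (A.17). So its squared norm is at least $c'/n$ with probability at least $\frac12$. Integrating
$$\|\psi_n-x_n^\rho\|^2+\|\psi_n-x_n^{\rho'}\|^2\ge\tfrac12\|x_n^{\rho'}-x_n^\rho\|^2$$
against the minimum of the two laws gives $\ell_n(\rho)+\ell_n(\rho')\ge c'/(8n)$.

It follows that $\int_{\mathcal I'}\ell_n(\rho)\,d\rho\ge c''/n$. Summing over $n$ and using (A.16) completes the proof. ■

### A.4 Proof of Proposition 1

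The state $X_n$ is not perturbed, and its variance is $\nu_n=\frac43(1-4^{-n})$. The zero estimator shows that $\mathrm{OPT}_\delta\le\sum_n\nu_n$, with or without the martingale constraint.

Let $Y_n=X_n+\varepsilon_n$ be the nominal observations and $\hat x_n$ the nominal conditional mean. Then $\mathbb E\hat x_n^2\ge\nu_n^2/(\nu_n+1)\ge\frac12$. The excess at $\delta=0$ is $\sum_n\ell_n$, where $\ell_n=\mathbb E(\psi_n(Y)-\hat x_n)^2$.

Put $Y_n^-=-X_n+\varepsilon_n$. Since $(-X,Y^-)$ has the nominal law,
$$\mathbb E\big(X_n-\psi_n(Y^-)\big)^2=\nu_n-\mathbb E\hat x_n^2+\mathbb E\big(\hat x_n+\psi_n(Y)\big)^2\ge\nu_n+\tfrac12-\ell_n.\tag{A.18}$$
Here we used $(\hat x+\psi)^2\ge2\hat x^2-(\psi-\hat x)^2$.

(a) The perturbation $\Delta_n=-2X_n$ costs at most $16T/3$ and produces $Y^-$. Now sum (A.18) over $n$.

(b) Let $k=\lfloor\sqrt T/3\rfloor$. Let $b_1,\dots,b_k$ be independent Bernoulli variables of mean $1/(10k)$, independent of $Z$. Define
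$$\Delta_n=-2\eta_n-X_{n-1}(1-10kb_n)\quad(n\le k),\qquad\Delta_n=-\nu_{n-k}\,\eta_n\quad(n>k).$$
This is a martingale difference sequence, with cost at most $18k^2+2T\le6T$.

With probability at least $0.9$ all $b_n$ vanish, and then $\tilde Y_n=Y_n^-$ for $n\le k$. By (A.18), the loss over these steps is at least $\sum_{n\le k}(\nu_n-\ell_n)+0.3k$.

For $n>k$, put $X_n'=X_n-2^{k-n}X_k$ and $Y_n'=\tilde Y_n-2^{k-n}X_k$. These variables are jointly Gaussian and independent of the first $k$ steps. Moreover, $\mathbb EX_n'Y_i'=0$ for $k<i\le n$. So $X_n'$ is independent of $(X_k,\tilde Y_1,\dots,\tilde Y_n)$, and the loss at time $n$ is at least $\nu_{n-k}$.

Since $\sum_{n>k}(\nu_n-\nu_{n-k})\le1$, the two excesses sum to at least $0.3k-1\ge\sqrt T/10-2$. ■

### A.5 Proof of Proposition 2

Choose $\bar K\in\mathcal K$ and $y\ne0$ with $BD^iy=0$ for all $i\ge1$. The map $z\mapsto(N_{\bar K}z,Fz)$ is invertible. We may therefore choose the first nominal law so that $(N_{\bar K}Z_n,FZ_n)$ is standard Gaussian.

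Let $\gamma_n$ be the first coordinate of $FZ_n$, and define the second law by $Z_n'=Z_n+\gamma_n(y,-By)$. Since $F(y,-By)=0$, this transformation is invertible, and the second law is nondegenerate. The two noise sequences produce the same observations $Y$, while the states differ by
$$X_n'-X_n=\sum_{i\le n}\gamma_iD^{n-i}y.$$

In the first model, the fallback error is independent of the sequence $(FZ_i)$. By (4), the first coordinate of $r_n$ therefore has covariance $y$ with $X_n'-X_n$. This coordinate is a function of $Y_1,\dots,Y_n$ and has bounded variance. By the Cauchy–Schwarz inequality, the two conditional means satisfy $\mathbb E\|\hat x_n'-\hat x_n\|^2\ge c$. The two excesses thus sum to
$$\sum_{n\le T}\mathbb E\big[\|\psi_n-\hat x_n\|^2+\|\psi_n-\hat x_n'\|^2\big]\ge cT/2.\qquad■$$
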